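# Fewer Labels, Fewer Mistakes: Exact Learning Rates for Second-order Online Active Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**—Online active learning is usually described as trading accuracy for labels. Hao et al. observed, however, that their Second-order Online Active Learning algorithm (SOAL) sometimes predicts better than the same learner given every label, and they suggested label noise as the cause. This paper shows that no noise is needed, and that the gain is in the rate of learning. For noise-free streams from a symmetric distribution, we determine the exact exponents of the numbers of mistakes and queries. They hold with probability exponentially close to one in the regularization parameter. Above an explicit threshold on the update parameters, both exponents strictly decrease as the query rule becomes more selective. We then show that the gain can be exponential. With every label, the update makes polynomially many mistakes for every fixed choice of its parameters. With a new balanced query rule, the same update makes $O(\log T)$ mistakes in $T$ rounds.

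**Index Terms**—Online Learning, Active Learning, Second-order Methods, Stochastic Approximation.

## 1 Introduction

An online active learner predicts the label of each incoming instance and then decides whether to pay for the true label. Its natural benchmark is the same learner with all labels revealed. Existing guarantees show that little is lost against this benchmark [1], [2], [3].

The experiments of Hao et al. [1] suggest something stronger. On some datasets their algorithm SOAL is more accurate than SOL, which uses the same update and queries everything. They conjecture that those datasets have noisy labels. This raises a question:

*On clean, linearly separable data, can discarding labels make the same second-order learner converge faster, and by how much?*

We count mistakes on the whole stream, queried or not, so the active learner receives no credit for the labels it saves. The answer is nevertheless yes. For example, let the learning rate $\eta$ and the regularization parameter $\gamma$ satisfy $\eta\gamma=1$. With high probability for large $\gamma$, SOL makes about $T^{0.602}$ mistakes. On the same stream, SOAL with smoothing parameter $0.1$ reads about $T^{0.719}$ labels and makes about $T^{0.359}$ mistakes.

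Our contributions are the following.

- We find the exact mistake and label exponents of SOAL and SOL (Theorem 1). Whenever $\eta\gamma>1/3$, a more selective rule gives a strictly smaller mistake exponent (Corollary 1).
- We prove that SOL almost surely makes $\Omega(T^{2/9})$ mistakes for every fixed $\eta$ and $\gamma$ (Theorem 2).
- We give a query rule under which the unchanged update makes $O(\log T)$ mistakes with a sublinear number of labels (Theorem 3). Selection therefore achieves what no fixed tuning of the fully supervised learner can.

All results are asymptotic in $T$, in fixed dimension, for the full-matrix update.

## 2 Related Work

We discuss second-order online learning, active learning, and learning from a selected subset.

### 2.1 Second-order Online Learning

The Second-order Perceptron [4] and AROW [5] precondition their updates by a matrix built from earlier instances. SOAL takes a hinge-loss version of the Online Newton Step [6] without projection. Its mistake bound [1, Theorem 1] contains the largest distance from the iterates to the comparator and the trace of the final precision matrix. Both depend on the run, so the bound does not give a learning rate.

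We treat a rescaled form of SOAL as a stochastic approximation. The ODE method [7], the change of rate at eigenvalue $1/2$ [8], and escape from unstable points under noise [9] are classical ideas. We prove the versions that we need.

### 2.2 Active Learning

The randomized margin rule in SOAL comes from Cesa-Bianchi, Gentile and Zaniboni [2], who show that it preserves fully supervised mistake bounds. Castro, Hellström and van Erven [3] obtain a result of this kind for expert advice. Cui, Mignacco and Mori [10] study selection schedules for first-order updates.

Dasgupta, Kalai and Monteleoni [11] prove that no query rule can make the standard Perceptron update converge quickly on the sphere. They obtain exponential label savings by changing the update, and their algorithm needs far fewer labels than those considered here. We hold the update fixed in order to measure the effect of selection alone.

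### 2.3 Learning from a Selected Subset

Schohn and Cohn [12] observed that an actively chosen subset can beat the full sample. Mussmann and Liang [13] explain such gains by showing that uncertainty sampling can converge to a different classifier. In our setting, the active and fully supervised learners approach the same perfect classifier.

Kolossov, Montanari and Tandon [14] prove gains over the full sample in asymptotic constants and limiting errors. Sorscher et al. [15] obtain faster decay as a function of the number of examples retained. Ma et al. [16] improve the rate as a function of the full sample size, but their selector knows the target and the labels.

To our knowledge, the present results are the first to show that a query rule with neither kind of knowledge improves the order of a fixed learner's mistakes on noise-free data. The cancellation idea in our balanced rule is borrowed from online thinning [17] and gradient balancing [18].

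## 3 Second-order Online Active Learning on Noise-free Streams

### 3.1 Problem Formulation

Let $d\ge2$. The instances $x_t$ are i.i.d. with a bounded density $f$ supported in the unit ball of $\mathbb R^d$. The labels are $y_t=\operatorname{sign}(u^\top x_t)$ for an unknown unit vector $u$. For the analysis, take $u$ as the first coordinate axis and write $f=f(s,\xi)$, with $\xi\in\mathbb R^{d-1}$. We assume throughout that

$$
f(-s,\xi)=f(s,\xi),\qquad \int f(0,\xi)\,d\xi>0,\qquad \int\sup_{|s|\le t}|f(s,\xi)-f(0,\xi)|\,d\xi=O(t). \tag{1}
$$

The uniform distribution on the ball satisfies (1) for every $u$.

Let $M(T)$ and $Q(T)$ be the numbers of mistakes and queries in the first $T$ rounds. The symbol $\asymp$ means equality up to positive constant factors. In asymptotic statements about a run, constants may depend on the run.

### 3.2 SOAL Algorithm

We recall the algorithm of [1]. It starts from $\mu_1=0$ and $\Sigma_1=I$. In round $t$ it computes $p_t=\mu_t^\top x_t$ and $v_t=x_t^\top\Sigma_tx_t$. It predicts $\hat y_t=\operatorname{sign}(p_t)$, where $\operatorname{sign}(0)=1$.

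#### 3.2.1 How to Update

If the label is queried and $y_tp_t<1$, then

$$
\Sigma_{t+1}=\Sigma_t-\frac{\Sigma_tx_tx_t^\top\Sigma_t}{\gamma+v_t},\qquad \mu_{t+1}=\mu_t+\eta y_t\Sigma_{t+1}x_t. \tag{2}
$$

Otherwise the state is unchanged.

#### 3.2.2 When to Query

The label is queried with probability

$$
q_t=\frac{\delta}{\delta+\max\{0,|p_t|+c_t\}},\qquad c_t=-\frac{\eta\gamma v_t}{2(\gamma+v_t)}. \tag{3}
$$

We allow $\delta=\infty$, meaning $q_t=1$. This is the fully supervised algorithm SOL.

### 3.3 Theoretical Analysis

Put $\kappa=\eta\gamma$ and define

$$
g_j=\int_0^1\frac{\sigma^j\,d\sigma}{1+\sigma/\delta},\qquad a=\frac{\kappa g_1}{g_2+2\kappa g_1}\in\left(0,\tfrac12\right),\qquad J=\begin{pmatrix}\kappa/g_0&\sqrt a\\ \sqrt a&1-a\end{pmatrix}.
$$

Let $\lambda$ be the smaller eigenvalue of $J$, and set

$$
\chi=\frac{1-\min\{\lambda,1/2\}}{1+a}. \tag{4}
$$

**Theorem 1.** *Fix $f$, $\kappa>0$ and $\delta\in(0,\infty]$ such that $\lambda>0$. There are $c,C>0$ such that, for every $\gamma$, SOAL with $\eta=\kappa/\gamma$ satisfies the following with probability at least $1-Ce^{-c\gamma}$. As $T\to\infty$,*

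$$
M(T)=T^{\chi+o(1)},\qquad \|\mu_T\|\asymp T^{a/(1+a)},
$$

*and, if $\delta<\infty$,*

$$
Q(T)\asymp T^{1/(1+a)}\log T.
$$

**Corollary 1.** *If $\kappa>1/3$, then $\lambda>0$ for every $\delta\in(0,\infty]$. Moreover, both $\chi$ and $1/(1+a)$ are strictly increasing in $\delta$.*

In this range, every finite $\delta$ therefore gives polynomially fewer mistakes than querying all labels.

**Remark.** The proof identifies the mechanism. Almost all updates come from correctly classified points inside the margin. These stretch $\mu$, perturb its direction and reduce the step size. Only the rare mistakes pull the direction toward $u$. Rule (3) keeps almost all mistakes while dropping some of the other updates, so each mistake is met with a larger step.

The variance term $c_t$ has no effect on the exponents. Also, for finite $\delta$ the average error $M(T)/T$ equals $Q(T)^{-a-\min\{\lambda,1/2\}+o(1)}$. This decays more slowly than the rate $Q^{-1+o(1)}$ of a consistent passive learner. Thus SOAL beats its own supervised version per round, but does not beat a good passive learner per label.

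The exponent $\chi$ always exceeds $1/3$, and it tends to $1/3$ as $\kappa\to\infty$. The gain in Corollary 1 can therefore also be obtained by retuning SOL. The next theorem limits what retuning can do, with no restriction on the parameters.

**Theorem 2.** *For every fixed $\eta,\gamma>0$, SOL almost surely satisfies*

$$
\liminf_{T\to\infty}M(T)/T^{2/9}>0.
$$

## 4 Balanced Second-order Online Active Learning

Before querying, the learner can compute the step that it would take if its prediction were right:

$$
\hat\Delta_t=\frac{\eta\gamma}{\gamma+v_t}\,\hat y_t\Sigma_tx_t.
$$

Let $\Pi_t$ be the orthogonal projection onto $\mu_t^\perp$. The component $\Pi_t\hat\Delta_t$ turns the classifier, although it does not depend on the label. We keep a running sum $b_t$ of these components and occasionally veto a query that points along that sum. The resulting algorithm still costs $O(d^2)$ time per round.

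**Algorithm 1** Balanced SOAL.

> **Input:** $\eta,\gamma,\delta$ and a veto probability $\varepsilon$.
>
> **Initialize:** $\mu_1=b_1=0$ and $\Sigma_1=I$.
>
> **For** $t=1,2,\dots$:
>
> 1. Receive $x_t$, predict $\hat y_t$, and compute $q_t$ by (3).
> 2. If $b_t^\top\hat\Delta_t>0$, replace $q_t$ by $(1-\varepsilon)q_t$.
> 3. Query $y_t$ with probability $q_t$.
> 4. If $y_t$ was queried and $y_tp_t<1$, apply (2) and set $b_{t+1}=\Pi_{t+1}(b_t+\Pi_t\hat\Delta_t)$. Otherwise keep the state.

**Theorem 3.** *Fix $f$, $\kappa>0$ and $q>(1+4\kappa)/(1+6\kappa)$. There are $\delta,\varepsilon,c,C>0$ such that, for every $\gamma$, Algorithm 1 with $\eta=\kappa/\gamma$ satisfies*

$$
M(T)=O(\log T),\qquad Q(T)=O(T^q)
$$

*with probability at least $1-Ce^{-c\gamma}$.*

**Remark.** Theorems 2 and 3 give an exponential separation between two learners that differ only in which labels they read. For $q<1$, Algorithm 1 also beats the passive rate $1/Q$ per label.

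No learner has $o(\log T)$ expected mistakes when $f$ is rotationally invariant and $u$ is uniform. To see this, draw a uniform pair of targets at angle $\pi/(2t)$. With probability at least $1/(4t)$, they agree on the first $t-1$ instances and disagree on the next. The expected error in round $t$ is therefore at least $1/(8t)$.

## 5 Numerical Evaluation

Table 1 evaluates the formulas at $\eta\gamma=1$. Its entries come from the theorems, and no simulation is involved.

**TABLE 1:** Growth of mistakes and labels, with factors $T^{o(1)}$ omitted from the powers.

| Query rule | $a$ | $\lambda$ | Mistakes | Labels |
|---|---|---|---|---|
| All labels (SOL) | 0.375 | 0.172 | $T^{0.602}$ | $T$ |
| SOAL, $\delta=1$ | 0.380 | 0.290 | $T^{0.515}$ | $T^{0.724}$ |
| SOAL, $\delta=0.1$ | 0.391 | 0.502 | $T^{0.359}$ | $T^{0.719}$ |
| Balanced SOAL | – | – | $O(\log T)$ | $O(T^{0.715})$ |

The mistake exponent in the first row is exactly $(3+\sqrt{105})/22$. As $\delta\to0$, the mistake exponent of SOAL decreases to $5/14$.

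## 6 Conclusion

Discarding labels can accelerate a second-order learner on noise-free data. The gain is polynomial for the rule of Hao et al. and exponential for a balanced rule.

Three cases remain open. Theorems 1 and 3 are informative only for large $\gamma$. We have not determined the exact exponent when $\lambda\le0$, which for SOL means $\eta\gamma\le1/3$. Finally, all three proofs use the reflection symmetry in (1).

## APPENDIX A: PROOF OF THEOREM 1

### Notation

Write $z=yx=(s,\xi)$, so that $s\ge0$. Its density $\bar f(s,\xi)=f(s,\xi)+f(s,-\xi)$ is even in $\xi$. Write $\mu=(r,w)$ and $A=\gamma\Sigma^{-1}$. Norms are Euclidean or Frobenius.

We index states by the number $n$ of updates made, and put $N=N_n=\gamma+n$. The symbol $\Delta$ denotes the change at the next update, and $\mathbb E_n$ conditions on the history up to update $n$. Then

$$
A_0=\gamma I,\qquad \Delta A=zz^\top,\qquad \Delta\mu=\kappa(A+zz^\top)^{-1}z. \tag{5}
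$$

Let $g(m)=\mathbb 1\{m<1\}/(1+|m|/\delta)$. Under (3), the example causing the next update has density proportional to $g(\mu^\top z)\bar f(z)$ times a factor in $[1,1+|c_t|/\delta]$. Here $|c_t|\le\frac\kappa2\min\{1,z^\top A^{-1}z\}$.

We use two standard almost sure facts.

- **(SL)** A locally square-integrable martingale with predictable variation $B_n$ converges on $\{B_\infty<\infty\}$. Otherwise it is $o(B_n^{p})$ for every $p>1/2$ [19].
- **(RS)** Suppose that $\Psi_n,\ell_n,\ell'_n\ge0$ are adapted and $\mathbb E_n\Delta\Psi\le-\ell_n+\ell_n'$. On $\{\sum\ell'_n<\infty\}$, the sequence $\Psi_n$ converges and $\sum\ell_n<\infty$ [20].

We begin with three lemmas. Let $\operatorname{err}(\mu)$ be the probability of a mistake in one round.

**Lemma 1.** *For $r>0$,*

$$
\operatorname{err}(\mu)\asymp\min\{1,|w|/r\},\qquad \Pr(\mu^\top z<1)\asymp\min\{1,(1+|w|)/r\}.
$$

*For $r\le0$, both probabilities are at least $1/2$.*

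*Proof.* The upper bounds hold because $s$ has a bounded density and $|\xi|\le1$. Write $w/r=tv$ with $|v|=1$. By (1),

$$
\operatorname{err}(\mu)\ge t\int(v^\top\xi)_-\,\bar f(0,\xi)\,d\xi-O(t^2).
$$

The integral is bounded below over unit vectors $v$, and the error is nondecreasing in $t$. This gives the first lower bound. The second probability is at least $\operatorname{err}(\mu)$ and, by evenness, at least $\frac12\Pr(s<1/r)$. Evenness also gives the case $r\le0$. ∎

For $r>0$, rescale the first coordinate by $D=\operatorname{diag}(r,I)$:

$$
\zeta=Dz=(\sigma,\xi),\qquad H=\frac{DAD}{N}=\begin{pmatrix}\beta&h^\top\\h&K\end{pmatrix},\qquad (\alpha,\omega)=\kappa H^{-1}\zeta.
$$

Let $\Gamma\succ0$ be the covariance of the *boundary law*, whose density is proportional to $\bar f(0,\xi)$. Set

$$
\beta_*=\frac{g_2+2\kappa g_1}{g_0},\qquad k=\sqrt a\,\Gamma^{-1}h,\qquad Y=(w,k),\qquad X=(1/r,\ \beta-\beta_*,\ K-\Gamma,\ Y).
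$$

The matrix $J$ acts on the two blocks of $Y$.

**Lemma 2.** *Suppose that $r>0$, $|X|$ is small and $N$ is large. Then $N\Delta X$ is bounded. Under rule (3), up to additive errors $O(1/N)$,*

$$
\begin{aligned}
N\,\mathbb E_n\Delta\log r&=\mathbb E_n\alpha=a+O(|X|),\\
N\,\mathbb E_n\Delta(\beta,K)&=-(\beta-\beta_*,K-\Gamma)+O(1/r+|Y|),\\
N\,\mathbb E_n\Delta Y&=-JY+O(|X||Y|).
\end{aligned}
$$

*Proof.* An update requires $0\le\sigma\le1+|w|$, so $\zeta$ is bounded. By (5),

$$
(\Delta r/r,\Delta w)=\kappa(NH+\zeta\zeta^\top)^{-1}\zeta.
$$

Hence, up to $O(1/N)$,

$$
\begin{gathered}
N\Delta\log r=\alpha,\qquad N\Delta w=\omega,\qquad N\Delta K=\xi\xi^\top-K,\\
N\Delta\beta=\sigma^2-\beta+2\alpha\beta,\qquad N\Delta h=\sigma\xi-h+\alpha h.
\end{gathered} \tag{6}
$$

The equation $H(\alpha,\omega)=\kappa\zeta$ gives

$$
\alpha=\kappa\sigma/\beta+O(|h|),\qquad \omega=K^{-1}(\kappa\xi-\alpha h). \tag{7}
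$$

On the update region, $z^\top A^{-1}z=\zeta^\top H^{-1}\zeta/N=O(1/N)$. We may therefore ignore $c_t$ and take the density of $\zeta$ proportional to $g(\sigma+w^\top\xi)\bar f(\sigma/r,\xi)$.

By (1), this law is within total variation $O(1/r+|w|)$ of a product law. In the product law, $\sigma$ has density $g/g_0$ on $[0,1]$ and $\xi$ has the boundary law. With (6) and (7), this proves the first two claims.

For the third claim we need the odd moments more precisely. Put $e=w^\top\xi$. By evenness, for $j=0,1$, the unnormalized mean of $\sigma^j\xi$ is

$$
\iint\sigma^j\xi\,[g(\sigma+e)-g(\sigma)]\,\bar f(\sigma/r,\xi)\,d\sigma\,d\xi.
$$

The bracket vanishes for $\sigma>2$ and has $L^1(d\sigma)$ norm $O(|e|)$. Replacing $\bar f(\sigma/r,\xi)$ by $\bar f(0,\xi)$ thus costs $O(|w|/r)$. The remaining integral over $\sigma\ge0$ is $-e+O(e^2)$ for $j=0$, and $-g_0e+O(e^2)$ for $j=1$. Therefore, again up to $O(1/N)$,

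$$
\mathbb E_n\xi=-\Gamma w/g_0+O(|X||w|),\qquad \mathbb E_n[\sigma\xi]=-\Gamma w+O(|X||w|). \tag{8}
$$

Substitution in (6) and (7) gives the linear parts $-(\kappa/g_0)w-\sqrt a\,k$ for $w$, and $-\sqrt a\,w-(1-a)k$ for $k$. ∎

The next lemma covers Algorithm 1 as well. SOAL is the case $\varepsilon=0$.

**Lemma 3.** *Suppose that $\lambda>0$. For every small $\iota>0$, there are $\varepsilon_0,c,C>0$, independent of $\gamma$, with the following property. If $\varepsilon\le\varepsilon_0$, then for some deterministic $n_0$ the event*

$$
\mathcal E=\{r_n>0\text{ and }|X_n|\le\iota\text{ for all }n\ge n_0\}
$$

*has probability at least $1-Ce^{-c\gamma}$. If $\varepsilon=0$, then $|X_n|=O(n^{-c})$ almost surely on $\mathcal E$.*

*Proof.* By enlarging $C$, we may assume that $\gamma$ is large. The veto changes the update law by $O(\varepsilon)$ in total variation. Let

$$
V=r^{-2}+|Y|^2+\theta\big(|\beta-\beta_*|^2+|K-\Gamma|^2\big).
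$$

Choose $\theta>0$ small enough to absorb the cross terms from the second line of Lemma 2. For small $\iota$ and $|X|\le\iota$, that lemma gives

$$
\Delta V\le\frac{-c'V+C'\varepsilon^2+\nu_n}{N}+\frac{C'}{N^2}, \tag{9}
$$

where $c'\in(0,1)$ and $\nu_n$ is a bounded martingale difference. Fix $V_0>0$ such that $V\le V_0$ implies $|X|\le\iota$.

*Entering.* The pair $(\mu,\bar A)$, with $\bar A=A/N$, is a stochastic Euler scheme with steps $1/N$ for

$$
\dot\mu=\kappa\bar A^{-1}\mathbb E_\mu z,\qquad \dot{\bar A}=\mathbb E_\mu zz^\top-\bar A,\qquad (\mu,\bar A)(0)=(0,I).
$$

Here $\mathbb E_\mu$ refers to the density proportional to $g(\mu^\top z)\bar f(z)$. The function $g$ is Lipschitz except for its jump at $1$, and $\Pr(|\mu^\top z-1|\le t)=O(t)$. The vector field is therefore locally Lipschitz. At time $\tau$ we have $e^{-\tau}I\preceq\bar A\preceq I$, so the solution exists for all time.

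By evenness and uniqueness, $w$ and the off-diagonal block of $\bar A$ stay zero. Moreover, $\dot r\ge\kappa\mathbb E_\mu s$, which is bounded below while $r$ is bounded. Hence $r\to\infty$. Along this solution,

$$
\dot\beta=\mathbb E_\mu(\sigma^2+2\kappa\sigma)-\beta,\qquad \dot K=\mathbb E_\mu\xi\xi^\top-K.
$$

The forcing terms tend to $\beta_*$ and $\Gamma$. Thus $V<V_0/8$ at some finite time $\tau_0$.

Let $n_0$ be the first index at which the steps sum to at least $\tau_0$. Near the solution on $[0,\tau_0]$, the noise is bounded and the drift error is $O(\varepsilon+1/\gamma)$. Also, $\sum N^{-2}=O(1/\gamma)$. For small $\varepsilon$, Azuma's maximal inequality and Gronwall's inequality give $r_{n_0}>0$ and $V_{n_0}<V_0/4$, except with probability $Ce^{-c\gamma}$.

*Staying.* Take $C'\varepsilon^2\le c'V_0/4$. By (9), moving from below $V_0/4$ to above $V_0$ requires $\sum\nu_n/N$ to rise by at least $V_0/2$ over some interval. Azuma's inequality bounds the probability of this by $Ce^{-c\gamma}$. The sign of $r$ is preserved because $\Delta r/r=O(1/N)$.

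Finally, let $\varepsilon=0$. Apply (RS) to $N^{c'}V$, set to zero once $|X|>\iota$. By (9), its drift is at most $O(N^{c'-2})$, so it is bounded almost surely. ∎

### Proof of Theorem 1

We work almost surely on $\mathcal E$, stopping all martingales when $|X|$ first exceeds $\iota$ after $n_0$. Lemmas 2 and 3, together with (SL), show that $\log r_n-a\log n$ converges. Thus $r_n\asymp n^a$. The main task is to prove

$$
S_n:=\sum_{j\le n}|w_j|=n^{1-\min\{\lambda,1/2\}+o(1)}. \tag{10}
$$

By the same lemmas,

$$
\Delta Y=\frac{-JY+\nu_n+e_n}{N},\qquad e_n=O(n^{-c}|Y_n|+1/n), \tag{11}
$$

where $\nu_n$ is a bounded martingale difference. Define the random exponent

$$
b^*=\sup\{b\le1/2:\ |Y_n|=O(n^{-b})\}>0.
$$

*Case 1: $b^*<1/2$.* Choose a rational $p\ne\lambda$ with $b^*<p<\min\{b^*+c,1/2\}$. Then $\sum N^{p-1}(\nu_n+e_n)$ converges.

Solve (11) along an eigenvector with eigenvalue $\ell$. The integrating factor is a constant times $N^\ell(1+O(1/N))$. If $\ell>p$, Kronecker's lemma shows that this coordinate is $o(n^{-p})$. If $\ell<p$, summation by parts on the tail shows that it is a constant times $n^{-\ell}$, plus $o(n^{-p})$.

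The larger eigenvalue of $J$ is at least $1-a>1/2$, and $Y_n$ is not $O(n^{-p})$. Hence $\lambda<1/2$, and $n^\lambda Y_n$ tends to a nonzero vector in the $\lambda$-eigenspace. The $w$-block of this vector is nonzero, since $J$ is not diagonal. So $|w_n|\asymp n^{-\lambda}$, which gives (10).

*Case 2: $b^*=1/2$.* Let $U_n$ be $\sqrt N$ times either a coordinate of $w_n$ or a coordinate of $Y_n$ in the $\lambda$-eigenspace. By (11),

$$
\Delta U=\frac{D_n}{N}+\frac{\nu'_n}{\sqrt N}+O(n^{-3/2+o(1)}),\qquad |U_n|+|D_n|\le n^{o(1)},
$$

where $\nu_n'$ is the corresponding coordinate of $\nu_n$.

By (6) and (7), the limiting noise is $(\kappa\Gamma^{-1}\xi,\sqrt a\,\sigma\Gamma^{-1}\xi)$ under the product law. Since $\sigma$ is not constant, the conditional variance of $\nu'_n$ tends to some $\varsigma^2>0$.

The function $\phi(U)=\log(L+U^2)$ has bounded first three derivatives. Taylor's formula and (SL) give

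$$
\phi(U_n)=\sum_{n_0\le j<n}\frac{\phi'(U_j)D_j+\frac12\varsigma^2\phi''(U_j)}{N_j}+o(\log n). \tag{12}
$$

Suppose that $\lambda<1/2$, and use a coordinate in the $\lambda$-eigenspace. Then $D_j=(1/2-\lambda)U_j+o(1)$. With $L=\varsigma^2/(1-2\lambda)$, the numerator in (12) equals

$$
(1-2\lambda)\frac{U_j^4+L^2}{(U_j^2+L)^2}+o(1)\ge\frac{1-2\lambda}{2}+o(1).
$$

This contradicts $|U_n|\le n^{o(1)}$. So in Case 2 we have $\lambda\ge1/2$, and clearly $S_n\le n^{1/2+o(1)}$.

For the lower bound, use a coordinate of $w$ and $L=1$. For $j\le n$, the numerator in (12) is at least $\varsigma^2-n^{o(1)}|U_j|$. Suppose that $S_n\le n^{1/2-\theta}$ for some $\theta\in(0,1/2)$ and infinitely many $n$. For these $n$,

$$
\sum_{n^{1-\theta}\le j\le n}\frac{|U_j|}{N_j}\le n^{-\theta/2}.
$$

In particular, some $n'\in[n/2,n]$ has $|U_{n'}|\le1$. Subtracting (12) at $\lceil n^{1-\theta}\rceil$ from (12) at $n'$ gives $\log2\ge\varsigma^2\theta\log n-o(\log n)$, a contradiction. This proves (10).

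*From updates to rounds.* Call the rounds played in state $n$ an epoch. Within an epoch the rounds are i.i.d. By Lemma 1, each ends the epoch with probability $P_n\asymp1/r_n$.

Consider an event with probability $\pi_n$ per round. By Wald's identity, its count in the epoch has conditional mean $m_n=\pi_n/P_n$. After each occurrence, the expected remaining count is at most $m_n$. The second moment is therefore at most $m_n+2m_n^2$. The three relevant means are as follows.

- For all rounds, $m_n\asymp r_n$.
- For mistakes, $m_n\asymp|w_n|$, by Lemma 1.
- For queries with $\delta<\infty$, we have $\pi_n\asymp\mathbb E(1+r_ns)^{-1}\asymp(\log r_n)/r_n$, so $m_n\asymp\log r_n$.

By (SL), the first $n$ epochs contain $\asymp n^{1+a}$ rounds, $\asymp S_n$ mistakes and $\asymp n\log n$ queries. Substituting $n\asymp T^{1/(1+a)}$ completes the proof. ∎

### Proof of Corollary 1

Put $t=1/\delta$ and $\psi(\sigma)=\sigma/(1+t\sigma)$. Let $\langle\cdot\rangle_j$ be the mean under the density $\sigma^jg(\sigma)/g_j$ on $[0,1]$. Then

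$$
-\frac{d}{dt}\log g_j=\langle\psi\rangle_j,\qquad \langle\psi\rangle_0<\langle\psi\rangle_1<\langle\psi\rangle_2<\psi(1),
$$

because $\psi$ is increasing. So $g_1/g_2$, and hence $a$, is strictly increasing in $t$.

For $t>0$, the variable $\log(1+t\sigma)$ is uniform under $\langle\cdot\rangle_0$. Moreover, $\psi$ is a concave function of this variable and vanishes at zero. Thus $\langle\psi\rangle_0\ge\psi(1)/2$. It follows that $\langle\psi\rangle_0+\langle\psi\rangle_1>\langle\psi\rangle_2$, so $g_2/(g_0g_1)$ is increasing in $t$.

For $x\in[0,1/2]$, we have $\lambda\ge x$ exactly when $\kappa/g_0\ge x+a/(1-a-x)$. Since $\kappa=(g_2/g_1)\,a/(1-2a)$, this condition is

$$
\frac{g_2}{g_0g_1}\ge\frac{(1-2a)x}{a}+\frac{1-2a}{1-a-x}.
$$

Both terms on the right are nonincreasing in $a$. The condition therefore persists as $t$ increases, and $\min\{\lambda,1/2\}$ is nondecreasing once it is positive.

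At $t=0$, we have $\det J=\kappa(3\kappa-1)/(2+6\kappa)$, which is positive for $\kappa>1/3$. The claims now follow from (4). ∎

## APPENDIX B: PROOF OF THEOREM 2

We show that a transform of $w$ follows a random walk unless mistakes are frequent. Constants in this appendix may depend on $\eta$ and $\gamma$.

For SOL, every mistake causes an update. Let $\ell_n$ be the conditional probability that the next update is a mistake, and put $\Lambda_n=\log n+\sum_{j\le n}\ell_j$.

*Symmetrization.* Call an update *irregular* if the mirror point $(s,-\xi)$ would not have caused an update. Let $I_n$ be the indicator of this event. An irregular update requires $|rs-1|\le|w|$. Lemma 1 gives

$$
\mathbb E_nI_n\le C\ell_n,\qquad \min\{1,|w_n|\}\le C\ell_n,\qquad \mathbb E_n|\xi|^2\ge c. \tag{13}
$$

For the last bound, note that $|\xi|\le t$ has conditional probability $O(t^{d-1})$, because $\bar f$ is bounded.

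Let $\xi^\circ=\xi$ on regular updates. On irregular updates, let $\xi^\circ$ be $\xi$ times an independent fair sign. Given the past and $s$, the vector $\xi^\circ$ is symmetric.

*Comparison with a random walk.* Define

$$
\theta=A_{21}/A_{11},\quad B=A_{22}-A_{11}\theta\theta^\top,\quad G=Bw,\quad \pi=\frac{A_{11}}{A_{11}+s^2},\quad \tilde\xi=\xi-s\theta.
$$

Block elimination in (5) gives $\Delta B=\pi\tilde\xi\tilde\xi^\top$ and $(B+\Delta B)\Delta w=\kappa\pi\tilde\xi$. Therefore

$$
\Delta G=\pi\tilde\xi\,(\kappa+\tilde\xi^\top w),\qquad |G|\le N|w|. \tag{14}
$$

Put $e=\pi s^2|\theta|^2$. All sums below run over the first $n$ updates. Since $B\preceq A_{22}$, we have $\sum\pi|\tilde\xi|^2\le\sum|\xi|^2$. Expanding gives

$$
\sum e\le\sum(1-\pi)+2\sum\pi s\,\theta^\top\xi,\qquad \sum(1-\pi)\le\log(1+n/\gamma).
$$

If each $s$ is revealed one step early, then $\sum\pi s\,\theta^\top\xi^\circ$ is a martingale with predictable variation at most $\sum e$. Also, $|\pi s\,\theta^\top(\xi-\xi^\circ)|\le e/8+8I$. By (SL) and (13), $\sum e+\sum I\le C\Lambda_n$ for all large $n$.

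Let $F=\Delta G-\kappa\xi^\circ$. By (14),

$$
|F|\le2\kappa I+\kappa(1-\pi)+\kappa\sqrt e+2(1+e)|w|.
$$

Together with (13), this shows that eventually

$$
\sum\min\{1,|F|^2\}\le C\Lambda_n. \tag{15}
$$

*Fluctuations.* Let $L=\lfloor n^{2/3}\rfloor$ and $Z_j=\sum_{i=j}^{j+L-1}\xi_i^\circ$. We have $\mathbb E_j|Z_j|^2\ge cL$ and $\mathbb E_j|Z_j|^4\le CL^2$. By the Paley–Zygmund inequality, there is $c_1>0$ such that $|Z_j|\ge c_1\sqrt L$ with conditional probability at least $2c_1$.

Apply Azuma's inequality within each residue class of $j$ modulo $L$, and then the Borel–Cantelli lemma. For all large $n$, at least $c_1n$ indices $j\le n-L$ satisfy $|Z_j|\ge c_1\sqrt L$.

Suppose that $\Lambda_n\le\iota^3n^{1/3}$ for a small constant $\iota$. By (13) and (15), all but $C\iota n$ of the indices $j\le n-L$ satisfy

$$
|w_j|,\ |w_{j+L}|\le\iota n^{-2/3},\qquad \sum_{i=j}^{j+L-1}|F_i|^2\le\iota^2.
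$$

For these indices, (14) and the Cauchy–Schwarz inequality give $\kappa|Z_j|\le4\iota\sqrt L$. This is a contradiction when $\iota$ is small. Hence $\Lambda_n=\Omega(n^{1/3})$, and by (SL) the first $n$ updates contain $\Omega(n^{1/3})$ mistakes.

*From updates to rounds.* The Sherman–Morrison formula gives

$$
|\Delta\mu|^2\le\kappa^2\big(\operatorname{Tr}A_n^{-1}-\operatorname{Tr}A_{n+1}^{-1}\big).
$$

Thus $|\mu_n|\le\kappa\sqrt{nd/\gamma}$. By Lemma 1, every round before update $n$ causes an update with probability at least $c/\sqrt n$. By a Chernoff bound and Borel–Cantelli, the first $n$ updates take $O(n^{3/2})$ rounds. Therefore $M(T)=\Omega(T^{2/9})$. ∎

## APPENDIX C: PROOF OF THEOREM 3

We choose $\delta$ small, then the radius $\iota$ in Lemma 3, and then $\varepsilon$. The constants $c_0$ and $C_0$ depend only on $f$ and $\kappa$, and $C_0$ may change from line to line. Constants in $O(\cdot)$ may also depend on $\delta$.

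As $\delta\to0$,

$$
g_0\to0,\qquad \bar\sigma:=g_1/g_0\to0,\qquad a\to\frac{2\kappa}{1+4\kappa}.
$$

We may thus assume that $\kappa/g_0\ge8$ and $1/(1+a)<q$. Then

$$
Y^\top JY\ge(\kappa/g_0-2)|w|^2+\tfrac14|k|^2, \tag{16}
$$

so Lemma 3 applies. We work almost surely on $\mathcal E$, for large $n$.

Write $\mathbb E_n^0$ for the expectation over the next update without the veto. For $\varepsilon\le1/2$, every random variable $Z$ satisfies $|\mathbb E_nZ-\mathbb E_n^0Z|\le2\varepsilon\,\mathbb E_n^0|Z|$.

*Step 1: Labels.* For small $\iota$ and $\varepsilon$, Lemma 2 and (SL) give $r_n\ge n^{a'}$ for some $a'>0$ with $1/(1+a')<q$. Also, $\log r_n=O(\log n)$. Each epoch lasts at least $cr_n$ rounds with conditional probability at least $1/2$. As in Appendix A, the first $n$ epochs therefore contain $\Omega(n^{1+a'})$ rounds, $O(n\log n)$ queries and $O(1+S_n)$ mistakes. This proves the label bound, and it remains to show that $S_n=O(\log n)$.

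*Step 2: The veto barely disturbs $Y$.* For small $\iota$, (7) gives

$$
|\omega|\le C_0,\qquad \mathbb E_n^0|\alpha|\le2/3,\qquad \mathbb E_n^0|\sigma\xi+\alpha h|\le2\bar\sigma.
$$

By (6), Lemma 2 and (16),

$$
\begin{aligned}
N\,Y^\top\mathbb E_n\Delta Y&\le-Y^\top JY+O(\iota)|Y|^2+C_0\varepsilon(|w|+\bar\sigma|k|)+O(1/N)\\
&\le-\tfrac1{12}|Y|^2+C_0\varepsilon^2(g_0+\bar\sigma^2)+O(1/N).
\end{aligned}
$$

The martingale part of $|Y|^2$ converges, and $\sum|\Delta Y|^2<\infty$. Hence

$$
\limsup_n|Y_n|\le C_0\varepsilon\sqrt{g_0+\bar\sigma^2}. \tag{17}
$$

*Step 3: The veto controls $b$.* Let $I$ now indicate that the next update is a mistake. Put $R=N\Pi\hat\Delta$, so that

$$
N\Delta\mu=\alpha^*\mu+(1-2I)R,\qquad R\perp\mu,
$$

for a scalar $\alpha^*$. Since $r_n\to\infty$, equations (6) and (7) give $\alpha^*=\alpha+o(1)$ and

$$
R=(1-2I)\big(0,\ \kappa K^{-1}\xi-\alpha(K^{-1}h+w)\big)+o(1). \tag{18}
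$$

A mistake occurs when $0\le\sigma<-w^\top\xi$. Integrating over this region, as in Lemma 2, gives

$$
\mathbb E_n^0I=O(|w|),\qquad \mathbb E_n^0[I\xi]=-\frac{\Gamma w}{2g_0}+O(\iota|w|). \tag{19}
$$

The linear terms in (8) and (19) cancel in $\mathbb E_n^0[(1-2I)\xi]$. For small $\iota$, it follows that $|\mathbb E_n^0R|\le C_0|Y|+o(1)$.

The boundary law is symmetric and nondegenerate. So (18) also gives $\mathbb E_n^0(v^\top R)_+\ge c_0$ for every unit vector $v\perp\mu$.

For $b\neq0$, take $v=b/|b|$. The veto acts exactly when $v^\top R>0$, and thus

$$
\mathbb E_n[v^\top R]=\frac{\mathbb E_n^0[v^\top R]-\varepsilon\,\mathbb E_n^0(v^\top R)_+}{1-\varepsilon\,\mathbb E_n^0\mathbb 1\{v^\top R>0\}}\le-\frac{c_0\varepsilon}{2}.
$$

The inequality follows from (17) once $\delta$ is small enough. This requirement on $\delta$ does not involve $\iota$ or $\varepsilon$. Since $|b_{n+1}|\le|b_n+R/N|$, we obtain

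$$
\mathbb E_n\Delta|b|^2\le-c_0\varepsilon|b|/N+O(N^{-2}). \tag{20}
$$

By (RS), with the finitely many exceptional indices absorbed into $\ell'_n$, we get $b_n\to0$. Put $m_n=|b_n|+1/N$. Since $|\Pi_{n+1}-\Pi_n|=O(1/N)$,

$$
N\Delta b=R+O(m_n). \tag{21}
$$

We will use the following consequence of (SL) twice. Suppose that $\Psi_n,\ell_n,\ell'_n\ge0$ and that, for all large $n$,

$$
\mathbb E_n\Delta\Psi\le-\ell_n+\ell'_n,\qquad \operatorname{Var}_n\Delta\Psi=O(\ell_n+\ell'_n).
$$

The martingale part of $\Psi$ is then $O(1)+o\big(\sum_{j\le n}(\ell_j+\ell'_j)\big)$. Consequently,

$$
\sum_{j\le n}\ell_j=O\Big(1+\sum_{j\le n}\ell'_j\Big). \tag{22}
$$

Take $\Psi=N|b|^2$. By (20) and $b_n\to0$, its drift is at most $-c_0\varepsilon|b|/2+O(1/N)$. By (21), its increments are $O(m_n)$. Thus (22) gives

$$
\sum_{j\le n}m_j=O(\log n). \tag{23}
$$

*Step 4: Mistakes control the remaining error.* Let a prime on a vector denote its last $d-1$ coordinates. Put $\bar w=w-b'$ and $W=N\bar w$. By (21),

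$$
\Delta W=\bar w+\alpha^*w-2IR'+O(m_n).
$$

The term $R'$ has cancelled on every correctly classified update. In particular, $\Delta W$ is bounded, and (19) gives

$$
\mathbb E_n|\Delta W|^2=O(|\bar w|+m_n). \tag{24}
$$

By (18) and (19),

$$
\mathbb E_n[-2IR']=-(\kappa/g_0)w+O\big((\iota+\varepsilon)|w|\big).
$$

For small $\iota$ and $\varepsilon$, the last error has norm at most $|w|$, and $\mathbb E_n\alpha^*\le1$. Since $w=\bar w+O(m_n)$ and $\kappa/g_0\ge8$, we obtain

$$
W^\top\mathbb E_n\Delta W\le-5|W||\bar w|+O(|W|m_n).
$$

Take $\Psi=\sqrt{1+|W|^2}$. We have $|W||\bar w|/\Psi\ge|\bar w|-1/N$, so the first-order part of its drift is at most $-5|\bar w|+O(m_n)$.

Within a bounded distance of $W$, the Hessian of $\Psi$ is $O(1/\Psi)$. By (24) and $|\bar w|/\Psi\le1/N$, the second-order part is $O(m_n)$. Since $\Psi$ is 1-Lipschitz, (24) also bounds the conditional variance of $\Delta\Psi$.

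Now (22) and (23) give $\sum_{j\le n}|\bar w_j|=O(\log n)$. Hence $S_n=O(\log n)$. At most $T$ updates occur in $T$ rounds, so $M(T)=O(\log T)$. ∎
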